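\documentclass[twoside,11pt]{article}
\usepackage{fullpage}
\usepackage{amsmath,amsfonts,amssymb,amsthm}
\usepackage[ruled]{algorithm2e}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\re}{Re}
\newcommand{\secref}[1]{Sec.~\ref{#1}}
\renewcommand{\eqref}[1]{Eq.~(\ref{#1})}
\newcommand{\lemref}[1]{Lemma~\ref{#1}}
\newcommand{\thmref}[1]{Thm.~\ref{#1}}
\newcommand{\algref}[1]{Algorithm~\ref{#1}}

\title{Robust Distributed Online Prediction on Arbitrary Input Sequences}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A network of $k$ nodes can match the regret of an ideal serial predictor when its $m$ inputs are i.i.d. For arbitrary input sequences, the known guarantees are worse by a factor that grows with the network size or the latency, and a classical lower bound shows that this factor is necessary under round-robin load balancing. We show that it disappears if each input is sent to a random node. On every input sequence fixed in advance, the network can then reproduce each prediction of the serial exponential weights algorithm up to total variation $1/m$, although the predicting node has not seen most of the recent inputs. The main tool is an importance weight that takes complex values. With $N$ experts and latency $\tau$, the expected regret is $\sqrt{m\ln N/2}+\tilde O((k+\sqrt{k\tau})\ln N)$, so the cost of distribution is additive. The same algorithm handles every pattern of delays, lost messages, crashes and partitions. For two experts, we show that it gives each node its minimax regret on every such pattern, up to logarithmic terms. We also recover the leading term of the serial regret bound for convex Lipschitz losses.
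\end{abstract}

\section{Introduction}

When inputs arrive faster than one processor can handle them, they have to be split among several nodes. Each node then predicts without knowing what the others saw a moment ago. The basic question is how much regret this adds, compared with an imaginary processor that handles the whole stream.

Dekel, Gilad-Bachrach, Shamir and Xiao showed that the answer can be ``almost none''. Their distributed mini-batch (DMB) algorithm \cite{DMB} matches the leading $\sqrt m$ term of the serial regret on $m$ inputs. In \cite{Robust}, they gave asynchronous variants designed to keep this rate on the functioning part of a faulty network. Both papers assume that the inputs are i.i.d. This gives up a central attraction of online learning, which is that its guarantees hold for every sequence. It also rules out bursts of similar requests, which are routine in the applications that call for a distributed system.

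The assumption has seemed unavoidable. With $k$ nodes and a latency of $\tau$ inputs, the worst-case regret is of order $\sqrt{\min\{k,\tau\}\,m}$ \cite{WO02,LSZ09}. Once $\tau\ge k$, this is no better than using no network at all. The usual summary is that delay has an additive cost for stochastic inputs and a multiplicative cost for adversarial ones \cite{JGS13}.

However, the model of \cite{Robust} has a component that its analysis never uses: the load balancer. The lower bound needs the balancer to be predictable. We show that if it picks nodes at random, the cost of distribution is additive for \emph{every} input sequence. Specifically:
\begin{itemize}
\item \textbf{The network can simulate the serial algorithm.} For any decision set and any bounded losses, each distributed prediction has the law of the serial exponential weights prediction, up to total variation $1/m$. This holds on every pattern of failures, for all learning rates below an explicit threshold (\thmref{thm:sim}).
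\item \textbf{The serial regret bounds carry over, including their constants.} With $N$ experts, the regret is at most $\sqrt{m\ln N/2}+1$ as soon as $m$ exceeds $k(k+\tau)\ln N$ by polylogarithmic factors (\thmref{thm:experts}). For $G$-Lipschitz convex losses on a set of diameter $D$, it is $DG\sqrt m+o(\sqrt m)$, with no smoothness assumption (\thmref{thm:convex}).
\item \textbf{One number measures the cost of a failure pattern.} We associate a \emph{deficit} $V$ with each node and each pattern. For two experts and uniform balancing, the minimax regret of the node is $\frac1k\sqrt{m+V}$ up to logarithmic terms. Our algorithm attains it without knowing the pattern in advance (Thms.~\ref{thm:experts} and~\ref{thm:lower}).
\end{itemize}

In \secref{sec:batch} we present the idea in its simplest form, as a variant of DMB for smooth losses, with the same communication as DMB. In \secref{sec:main} we present the decentralized algorithm, the main results and the lower bounds.

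\section{Background}\label{sec:background}

An arbitrary sequence of inputs $z_1,\dots,z_m$ is fixed before the run. The $t$-th prediction $w_t$ is chosen from a set $W$ and suffers the loss $f_t(w_t)$, where $f_t=f(\cdot,z_t)$. We measure time in inputs, so input $t$ arrives at time $t$, and we assume that the nodes share this clock.

The load balancer sends input $t$ to a node $I_t\in\{1,\dots,k\}$. The choices $I_t$ are independent, with known probabilities $\Pr(I_t=v)=q_v>0$. We call the balancing \emph{uniform} if all $q_v$ equal $1/k$. As in \cite{Robust}, a node serves its requests one at a time: it predicts, observes the input, and then turns to its next request. Hence a node always knows its own earlier inputs, and learns about the others only through the network. We say that the network has \emph{latency} $\tau$ if an input $s$ served elsewhere is available at time $t$ exactly when $s<t-\tau$.

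The regret of node $v$ against a comparator $u\in W$, and the total regret, are
\[
R_v(u)=\sum_{t:\,I_t=v}\bigl(f_t(w_t)-f_t(u)\bigr),\qquad R(u)=\sum_v R_v(u).
\]
Expectations are over the balancer and the algorithm. Since the sequence is fixed, $u$ may be the best decision in hindsight. For a serial processor, exponential weights guarantees regret $\sqrt{m\ln N/2}$ when $|W|=N$ and the losses are in $[0,1]$ \cite{CL06}. Gradient descent guarantees $DG\sqrt m$ for convex $G$-Lipschitz losses on a convex set of diameter $D$.

The classical lower bound works as follows. Under round-robin balancing, draw independent random losses and repeat each one $\ell=\min\{k,\tau\}$ times. The copies go to different nodes, so no node knows anything about its next loss. The system is in effect playing $m/\ell$ rounds with stakes $\ell$, and its regret is $\Omega(\sqrt{\ell m})$. The argument extends to a random balancer if the inputs may react to its choices, or if a node's own feedback is delayed as well. We exclude both possibilities. A node will then sometimes receive two copies of the same loss, and it can gain enough on the second copy to pay for the ignorance of the other nodes.

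To our knowledge, all earlier guarantees for arbitrary sequences that answer each input on arrival keep a factor depending on the delay or the network in the leading term. This includes asynchronous multi-agent methods \cite{HIMM22}, and recent work on decentralized and batched learning \cite{QZA26,QW26}. Two earlier works are closest to ours. Cesa-Bianchi, Cesari and Monteleoni \cite{CCM20} study randomly activated nodes that share feedback with their neighbors. They obtain regret of order $\sqrt{\alpha m}$, where $\alpha$ is the independence number of the network. Shamir and Szlak \cite{SS17} use randomization to get $O(\sqrt m)$ regret despite a delay $\tau$, by letting the learner reorder the inputs within windows of length about $\tau^2$. Our algorithms never hold an input back.

We borrow several ideas. Weighting a sampled loss by the inverse of its probability is standard in label efficient prediction \cite{CLS05}. Comparing local iterates with a virtual global one is standard for local SGD \cite{Stich19}, and Gaussian smoothing of a potential appears in \cite{DBW12,ALST14}. Our complex weights are related to Stefanski's use of imaginary noise to cancel Gaussian measurement error \cite{Stefanski89}, and to complex-analytic methods for population recovery \cite{PSW17}.

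\section{Learning from Arbitrary Inputs with Mini-Batches}\label{sec:batch}

In this section, $W\subset\R^d$ is a compact convex set of diameter $D$ that contains the origin, and $\Pi$ is the Euclidean projection onto $W$. Each $f_t$ is convex and $L$-smooth, with $\|\nabla f_t\|\le G$ on $W$.

\subsection{Description of the RDMB Algorithm}

We split the stream into batches of $b$ inputs, where $b$ is large enough for the network to sum one vector over all nodes within $b$ time steps. As in DMB, all gradients in a batch are computed at a common point, and are summed in the background. The difference is that a node does not predict with this point. It first applies its own recent gradients, magnified by $1/q_v$, as a stand-in for the recent gradients of the whole network. It also adds a little noise before projecting. We call the result \emph{randomly balanced DMB} (RDMB); see \algref{alg:rdmb}. It computes one gradient per input and one vector sum per batch.

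\begin{algorithm}[t]
\DontPrintSemicolon
$\theta:=0$,~~$a_0:=0$\;
\For{batch $j=1,2,\dots$}{
  \lIf{$j\ge3$}{$\theta:=\theta-h\cdot(\text{sum of }a_{j-2}\text{ over all nodes})$}
  $c:=\Pi(\theta)$,~~$a_j:=0$\;
  \ForEach{input $t$ of batch $j$ that is sent to $v$}{
    draw $\xi_t\sim\mathcal N(0,I_d)$ and predict $w_t:=\Pi\bigl(\theta-\frac{h}{q_v}(a_{j-1}+a_j)+\beta\xi_t\bigr)$\;
    observe $z_t$ and set $a_j:=a_j+\nabla f_t(c)$\;
  }
  start summing $a_j$ over the network\;
}
\caption{RDMB at node $v$, with step size $h$ and noise level $\beta$.}\label{alg:rdmb}
\end{algorithm}

\subsection{Analysis}

\begin{theorem}\label{thm:rdmb}
Let $h=D/(G\sqrt m)$, $\beta=D(bk/(dm))^{1/3}$ and $T=(b^2k^2dm)^{1/3}$. For every input sequence and every $u\in W$, RDMB satisfies
\[
\E R(u)\le DG\sqrt m+\tfrac32DG\,T+LD^2\bigl(2b^2+bk+\tfrac12T\bigr).
\]
\end{theorem}

For a fixed network and dimension, this is $DG\sqrt m+O(m^{1/3})$. Thus, the asymptotic optimality of mini-batching does not depend on the inputs being stochastic.

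\begin{proof}
Let $\bar\theta_t$ and $c_t=\Pi(\bar\theta_t)$ be the common values of $\theta$ and $c$ at time $t$, and let $g_t=\nabla f_t(c_t)$. By induction over the batches, none of these is random. Define $\theta_t=-h\sum_{s<t}g_s$. Then $w_t=\Pi(\theta_t+e_t+\beta\xi_t)$, where
\[
e_t=-h\sum_s\Bigl(\frac{\mathbf 1[I_s=I_t]}{q_{I_t}}-1\Bigr)g_s
\]
and $s$ ranges over the fewer than $2b$ earlier inputs in the current and the previous batch. Given $I_t=v$, the summands are independent and centered. Therefore $\E e_t=0$ and $\E\|e_t\|^2\le\sum_vq_v\cdot2bh^2G^2/q_v=2bkh^2G^2$.

Smoothness and convexity give $f_t(w_t)-f_t(u)\le\ip{g_t}{w_t-u}+\frac L2\|w_t-c_t\|^2$. Since $\Pi$ is nonexpansive and $\|\theta_t-\bar\theta_t\|\le2bhG$,
\begin{equation}\label{eq:move}
\E\|w_t-c_t\|^2\le(4b^2+2bk)h^2G^2+\beta^2d .
\end{equation}

Let $\phi(\theta)=\E\,\Pi(\theta+\beta\xi)$ for a standard Gaussian $\xi$. The function $\ip{g_t}{\phi(\cdot)}$ is the Gaussian smoothing of a $G$-Lipschitz function, so its gradient is $(G/\beta)$-Lipschitz \cite{DBW12}. As $e_t$ is centered,
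\begin{equation}\label{eq:bias}
\E\ip{g_t}{w_t}\le\ip{g_t}{\phi(\theta_t)}+\frac G\beta\,bkh^2G^2 .
\end{equation}

Finally, let $\Psi(\theta)=\max_{w\in W}\{\ip\theta w-\frac12\|w\|^2\}$ and $\Psi_\beta(\theta)=\E\Psi(\theta+\beta\xi)$. The function $\Psi$ is convex and $1$-smooth, with $\nabla\Psi=\Pi$ and $\Psi(0)=0$. Hence $\Psi_\beta$ is $1$-smooth, $\nabla\Psi_\beta=\phi$, and $\Psi\le\Psi_\beta\le\Psi+\beta^2d/2$. We sum the inequalities $\Psi_\beta(\theta_{t+1})\le\Psi_\beta(\theta_t)-h\ip{g_t}{\phi(\theta_t)}+h^2G^2/2$ over $t$, and use $\Psi_\beta(\theta_{m+1})\ge\ip{\theta_{m+1}}u-D^2/2$, to get
\begin{equation}\label{eq:serialgd}
\sum_t\ip{g_t}{\phi(\theta_t)-u}\le\frac{D^2+\beta^2d}{2h}+\frac{hG^2m}2 .
\end{equation}
With our parameters, $h^2G^2m=D^2$ and $\beta^2dm/D^2=bkD/\beta=T$. Combining Eqs.~(\ref{eq:move})--(\ref{eq:serialgd}) proves the theorem.
\end{proof}

\section{Learning from Arbitrary Inputs with a Decentralized Architecture}\label{sec:main}

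RDMB has two weaknesses. It needs a network that completes every sum on time. In addition, it estimates only the \emph{argument} of the prediction rule without bias, and pays for the nonlinearity of the rule on every input, as in \eqref{eq:bias}. In this section we remove both weaknesses. The set $W$ is now any measurable space, and the losses are any measurable functions $f_t:W\to[0,1]$.

\subsection{Description of the CEW Algorithm}

Each node keeps a time-stamped log of the inputs it has served, and passes on its own log and the latest logs it has received from others. We describe the behavior of the network by a \emph{schedule}. For $s<t$, let $A^v_{s,t}$ be the set of nodes whose log, as known to $v$ just before time $t$, covers time $s$. Thus, $v$ has input $s$ at time $t$ if and only if $I_s\in A^v_{s,t}$. We assume only the following:
\begin{itemize}
\item The set $A^v_{s,t}$ contains $v$, and can only grow with $t$.
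\item The schedule is fixed before the run, so it does not depend on the balancer's choices.
\end{itemize}
This allows any topology, and any pattern of delays, lost messages and partitions. It also allows crashes, in which a node stops serving inputs and forwarding logs. The nodes do not know the schedule in advance, but $v$ can read $A^v_{s,t}$ off the time stamps at time $t$. The model does not limit the size of messages; we return to this point after \thmref{thm:experts}.

The probability that $v$ has input $s$ at time $t$, and the \emph{deficit} of $v$, are
\[
p^v_{s,t}=\sum_{v'\in A^v_{s,t}}q_{v'}\ \ge\ q_v,\qquad
V^v_t=\sum_{s<t}\Bigl(\frac1{p^v_{s,t}}-1\Bigr),\qquad V^v=\max_{t\le m}V^v_t .
\]
For example, uniform balancing with latency $\tau$ gives $V^v\le k\tau$.

The serial algorithm that we wish to imitate is exponential weights, with a prior $\pi$ on $W$ and a learning rate $\eta$. It draws its $t$-th prediction from
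\[
P^\eta_t(dw)\propto\exp\Bigl(-\eta\sum_{s<t}f_s(w)\Bigr)\pi(dw).
\]
A node must replace each $f_s$ by $\omega_sf_s$, where the weight $\omega_s$ is zero if input $s$ is missing. The usual importance weight has $\E\omega_s=1$, which makes linear functions of the losses unbiased. To make $P^\eta_t$ unbiased, we would like $\E\omega_s^j=1$ for \emph{every} $j\ge1$. No nonconstant real random variable has this property, but a complex one can.

For $p\in(0,1)$, let $\rho=2/p-1$. We define $\mathcal D_p$ as the law of $\rho e^{i\varphi}$, where the angle $\varphi\in[-\pi,\pi]$ has density
\begin{equation}\label{eq:density}
\frac1{2\pi}\Bigl(1+\frac2p\sum_{j\ge1}\rho^{-j}\cos j\varphi\Bigr).
\end{equation}
We let $\mathcal D_1$ be the point mass at $1$. The \emph{complex exponential weights} (CEW) algorithm draws the weight of each available input from this family, runs exponential weights in complex arithmetic, and keeps the positive real part of the result; see \algref{alg:cew}. The last step is well defined, because $\re(F/F_0)$ integrates to $1$.

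\begin{algorithm}[t]
\DontPrintSemicolon
\ForEach{$s<t$}{
  \leIf{input $s$ is available}{draw $\omega_s\sim\mathcal D_{p^v_{s,t}}$ independently}{$\omega_s:=0$}
}
$F(w):=\exp\bigl(-\eta\sum_{s<t}\omega_sf_s(w)\bigr)$,~~$F_0:=\int F\,d\pi$\;
\eIf{$F_0=0$}{draw $w_t$ from $\pi$\;}{draw $w_t$ from the distribution proportional to $\max\{0,\re(F(w)/F_0)\}\,\pi(dw)$\;}
predict $w_t$, observe $z_t$, and add it to the log\;
\caption{CEW at node $v$: serving input $t$ with learning rate $\eta$.}\label{alg:cew}
\end{algorithm}

\subsection{Analysis}

We start with the weights. Under every entire function, they behave on average like the constant $1$.

\begin{lemma}\label{lem:weights}
\eqref{eq:density} defines a probability density. Let $\omega$ be drawn from $\mathcal D_p$ with probability $p$, and be $0$ otherwise. Then
\[
\E\omega^j=1\ \text{ for all }j\ge1,\qquad|\omega-1|\le\frac2p,\qquad\E|\omega-1|^2\le4\Bigl(\frac1p-1\Bigr).
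\]
If $\omega_1,\dots,\omega_n$ are independent variables of this kind, then $\E H(\omega_1,\dots,\omega_n)=H(1,\dots,1)$ for every entire function $H:\C^n\to\C$.
\end{l�mma}

\begin{proof}
The case $p=1$ is trivial, so let $p<1$. By the formula for the Poisson kernel,
\[
1+2\sum_{j\ge1}\rho^{-j}\cos j\varphi=\frac{\rho^2-1}{\rho^2-2\rho\cos\varphi+1}\ge\frac{\rho-1}{\rho+1}=1-p .
\]
So \eqref{eq:density} is nonnegative, and it clearly integrates to $1$. Its Fourier coefficients are $\E e^{ij\varphi}=\rho^{-j}/p$ for $j\ge1$, which gives $\E\omega^j=1$. Next, $|\omega-1|\le\rho+1=2/p$, and $\E|\omega-1|^2=p\rho^2-1=(4-p)(1-p)/p$. For the last claim, the power series of $H$ converges uniformly on the bounded range of the weights, and every monomial has expectation $1$.
\end{proof}

The lemma does not apply directly to the prediction, since dividing by $F_0$ creates poles and taking the positive part is not analytic. The next result bounds the effect of both operations.

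\begin{lemma}\label{lem:round}
Let $P$ be a probability measure on $W$, let $y_1,\dots,y_n$ be bounded measurable real functions on $W$, and let $\omega_1,\dots,\omega_n$ be as in \lemref{lem:weights}. Define
\[
\Delta(w)=\sum_s(\omega_s-1)y_s(w),\qquad Z=\int e^{\Delta}\,dP .
\]
Let $Q$ be the probability measure proportional to $\max\{0,\re(e^\Delta/Z)\}\,dP$, or any fixed probability measure if $Z=0$. Then for every measurable $B\subseteq W$ and every integer $J\ge1$,
\[
\bigl|\E Q(B)-P(B)\bigr|\le3\sup_{w\in W}\E\bigl(4|e^{\Delta(w)}-1|\bigr)^J .
\]
\end{lemma}

\begin{proof}
We replace $1/Z$ by a truncated geometric series, and define
\[
H=\int_Be^\Delta\,dP\cdot\sum_{j=0}^{J-1}(1-Z)^j .
\]
This is an entire function of the weights, and it equals $P(B)$ when they are all $1$. By \lemref{lem:weights}, $\E\re H=P(B)$. Let
\[
U=e^\Delta-1,\qquad X=\int|U|\,dP,\qquad Y=\int(4|U|)^J\,dP .
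\]
Then $|Z-1|\le X$, and $(4X)^J\le Y$ by Jensen's inequality. It suffices to show that $|Q(B)-\re H|\le3Y$ for all values of the weights.

Suppose first that $X>1/4$. Then $1+X\le\frac54(4X)$ and $\sum_{j<J}X^j\le\frac43(4X)^{J-1}$, so
\[
|Q(B)-\re H|\le1+(1+X)\sum_{j<J}X^j\le1+\tfrac53(4X)^J\le3Y .
\]

Now suppose that $X\le1/4$, so that $|Z|\ge3/4$, and let $r=e^\Delta/Z$. Summing the geometric series gives
\[
\Bigl|\int_Br\,dP-H\Bigr|=\Bigl|\int_Be^\Delta\,dP\Bigr|\,\frac{|1-Z|^J}{|Z|}\le\tfrac53X^J\le Y .
\]
Let $\kappa=\int\max\{0,-\re r\}\,dP$. Since $\re r$ integrates to $1$, its positive part integrates to $1+\kappa$. Let $a\in[0,1+\kappa]$ and $a'\in[0,\kappa]$ be the integrals over $B$ of the positive and the negative part. Then
\[
Q(B)-\int_B\re r\,dP=\frac a{1+\kappa}-(a-a')=a'-\frac{a\kappa}{1+\kappa}\in[-\kappa,\kappa].
\]
It remains to bound $\kappa$. At a point where $|U|\le1/2$, the arguments of $1+U$ and of $Z$ are both at most $\pi/6$ in absolute value, so $\re r>0$. At any other point, $|r|\le\frac43(1+|U|)\le4|U|\le(4|U|)^J$. Hence $\kappa\le Y$, and $|Q(B)-\re H|\le2Y$.
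\end{proof}

We can now state the main result. Define
\[
J=\lceil2\ln(12m)\rceil,\qquad\Lambda^v_t=\frac{6J}{q_v}+12\sqrt{JV^v_t},\qquad\Lambda^v=\max_{t\le m}\Lambda^v_t .
\]

\begin{theorem}\label{thm:sim}
Fix any decision set, prior, schedule and sequence of losses in $[0,1]$. If node $v$ serves input $t$ by CEW with a learning rate $0<\eta\le1/\Lambda^v_t$, then for every measurable $B\subseteq W$,
\[
\bigl|\Pr(w_t\in B\mid I_t=v)-P^\eta_t(B)\bigr|\le\frac1m .
\]
\end{theorem}

The distribution $P^\eta_t$ depends on all earlier inputs, including those still in transit and those lost in a crash. The theorem says that, averaged over the balancer's choices, the node predicts as if it had seen all of them. The network enters only through the cap on the learning rate, and this cap does not depend on the size of $W$.

\begin{proof}
Condition on $I_t=v$, and write $p_s=p^v_{s,t}$. The events $I_s\in A^v_{s,t}$ are independent and have probabilities $p_s$, so the weights are as in \lemref{lem:weights}. We apply \lemref{lem:round} with $P=P^\eta_t$ and $y_s=-\eta(f_s-\frac12)$. The complex measures $F\,d\pi$ and $e^\Delta dP$ differ by a nonzero factor that does not depend on $w$. Hence $Q$ is the law of $w_t$ given the weights, and we only need to bound the moment in the lemma.

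Fix $w$ and write $\Delta=\Delta(w)$. We have $|e^\Delta-1|\le|\Delta|e^{|\Delta|}$, and $8x\le e^{3x}$ for all $x\ge0$. Thus $4|e^\Delta-1|\le\frac12e^{4|\Delta|}$. Also, $4|\Delta|\le6\max_\zeta\re(\zeta\Delta)$, where $\zeta$ ranges over $\{\pm1,\pm i\}$. It follows that
\begin{equation}\label{eq:moment}
\E\bigl(4|e^\Delta-1|\bigr)^J\le2^{-J}\sum_\zeta\E\exp\bigl(6J\re(\zeta\Delta)\bigr).
\end{equation}
For each $\zeta$, the exponent is the sum of the independent centered variables $a_s=6J\re(\zeta(\omega_s-1))\,y_s(w)$. By \lemref{lem:weights}, the bound $|y_s|\le\eta/2$ and the condition on $\eta$,
\[
|a_s|\le\frac{6J\eta}{q_v}\le1,\qquad\sum_s\E a_s^2\le36J^2\eta^2V^v_t\le\frac J4 .
\]
Since $e^a\le1+a+0.72a^2$ for $|a|\le1$, each expectation on the right of \eqref{eq:moment} is at most $e^{0.18J}$. The bound of \lemref{lem:round} is therefore at most $12\cdot2^{-J}e^{0.18J}\le12e^{-J/2}\le1/m$.
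\end{proof}

Regret bounds now follow from serial ones. A node can compute its own deficit, so it can lower its learning rate when it has to, without coordinating with the other nodes.

\begin{theorem}\label{thm:experts}
Let $|W|=N\ge2$, let $\pi$ be uniform, and let $\psi=\sqrt{m\ln N/2}$. Suppose that node $v$ serves input $t$ with the learning rate
\[
\eta_t=\min\Bigl\{\sqrt{8\ln N/m},\ \min_{t'\le t}1/\Lambda^v_{t'}\Bigr\}.
\]
Then for every schedule, every input sequence and every $u\in W$,
\[
\E R_v(u)\le q_v\Bigl(\frac\psi2+\max\Bigl\{\frac\psi2,\ \Lambda^v\ln N\Bigr\}+1\Bigr).
\]
If $v$ crashes, the same bound holds for the inputs it served.
\end{theorem}

In other words, a node with $\Lambda^v\ln N\le\psi/2$ pays only its proportional share of the serial bound. We give three consequences for uniform balancing.
\begin{itemize}
\item \emph{Latency $\tau$.} The total regret is at most
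\begin{equation}\label{eq:latency}
\sqrt{m\ln N/2}+O\Bigl(\bigl(k\log m+\sqrt{k\tau\log m}\bigr)\ln N\Bigr).
\end{equation}
It is at most $\psi+1$ once $m$ exceeds a constant times $(k^2\log^2m+k\tau\log m)\ln N$. For fixed $k$ and $N$, the latency may thus be almost linear in $m$.

\item \emph{Any connected network.} Suppose that logs cross each link within $M$ time steps. A ball of radius $j<k$ contains at least $j+1$ nodes, so $V^v\le\sum_{j=1}^{k-1}Mk/j\le kM(1+\ln k)$. Hence \eqref{eq:latency} holds with $\tau$ replaced by $M(1+\ln k)$, whatever the diameter.

\item \emph{Good nodes.} In the spirit of \cite{Robust}, suppose that only a connected set of $k'$ nodes communicates in this way, and assume nothing about the availability of the rest. This adds at most $m(k/k'-1)$ to the deficit of a good node. The good nodes serve $m'=mk'/k$ inputs in expectation. Their regret is $O(\sqrt{m'\log m}\,\ln N)$, plus terms that grow only logarithmically with $m$.
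\end{itemize}
On a reliable network, full logs are not needed. With the batches of \secref{sec:batch}, every $p^v_{s,t}$ is either $q_v$ or $1$, and $V^v\le2b/q_v$. A node then needs only the total loss vector of the old batches, and the weighted sums of its own losses in the last two batches. Each weight can be drawn once, since \thmref{thm:sim} concerns one prediction at a time. In this case, CEW uses $O(N)$ operations per input and one vector sum per batch.

\begin{proof}
We first recall the standard serial argument \cite{CL06}. Let
\[
S_t(\eta)=-\frac1\eta\ln\int\exp\Bigl(-\eta\sum_{s\le t}f_s\Bigr)d\pi .
\]
By Hoeffding's lemma, $\int f_t\,dP^{\eta}_t\le S_t(\eta)-S_{t-1}(\eta)+\eta/8$. By the power mean inequality, $S_t$ is nonincreasing in $\eta$, so $S_t(\eta_t)\le S_t(\eta_{t+1})$. Summing over $t$, and using $S_m(\eta)\le\sum_tf_t(u)+(\ln N)/\eta$, we get
\[
\sum_t\Bigl(\int f_t\,dP^{\eta_t}_t-f_t(u)\Bigr)\le\frac{\ln N}{\eta_m}+\sum_t\frac{\eta_t}8\le\max\Bigl\{\frac\psi2,\Lambda^v\ln N\Bigr\}+\frac\psi2 .
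\]
The same bound holds for every prefix of the sequence.

The rates $\eta_t$ depend only on $v$ and the schedule, so they are not random. By \thmref{thm:sim}, $\E[f_t(w_t)\mid I_t=v]\le\int f_t\,dP^{\eta_t}_t+1/m$. The theorem now follows from the identity
\begin{equation}\label{eq:share}
\E R_v(u)=q_v\sum_t\bigl(\E[f_t(w_t)\mid I_t=v]-f_t(u)\bigr),
\end{equation}
in which the sum stops at the time of the crash, if there is one.
\end{proof}

Next, we return to convex losses. We use a Gaussian prior, under which exponential weights is known to achieve Euclidean rates \cite{HEK18,GLL22}.

\begin{theorem}\label{thm:convex}
Let $W\subset\R^d$ be a convex body of diameter $D$, and let the losses be convex and $G$-Lipschitz on $W$. Given any $\Lambda\ge\Lambda^v$, there are a prior and a learning rate with which CEW, applied to the rescaled losses $\tilde f_t=(f_t-\min_Wf_t)/(DG)$, satisfies
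\[
\E R_v(u)\le q_v\,DG\bigl(\sqrt m+\Lambda d\ln m+2\bigr)\qquad\text{for all }u\in W .
\]
\end{theorem}

Compared with \thmref{thm:rdmb}, this needs no smoothness and tolerates failures. For a fixed latency, its lower-order term is only polylogarithmic in $m$. On the other hand, it uses entire loss functions rather than gradients, and we make no claim about its running time.

\begin{proof}
The functions $\tilde f_t$ are convex, $(1/D)$-Lipschitz, and take values in $[0,1]$. Let $\eta=1/\Lambda$ and $\beta^2=D^2/(\eta\sqrt m)$. Fix $w_0\in W$, and let $\pi$ have density proportional to $\exp(-\|w-w_0\|^2/(2\beta^2))$ on $W$.

We use the following concentration inequality \cite{Ledoux01}. If a probability measure $P$ on a convex set has density $e^{-\Gamma}$, where $\Gamma$ is $\beta^{-2}$-strongly convex, then every $\ell$-Lipschitz function $g$ satisfies $\ln\int e^{g-\int g\,dP}\,dP\le\beta^2\ell^2/2$. Applying it to $P^\eta_t$ and $g=-\eta\tilde f_t$, with $S_t$ defined from the rescaled losses, gives
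\[
\sum_t\int\tilde f_t\,dP^\eta_t\le S_m(\eta)+\frac{\eta\beta^2m}{2D^2}=S_m(\eta)+\frac{\sqrt m}2 .
\]
The set $(1-\frac1m)u+\frac1mW$ has prior mass at least $m^{-d}e^{-D^2/(2\beta^2)}$, and on this set $\tilde f_t\le\tilde f_t(u)+1/m$. Therefore
\[
S_m(\eta)\le\sum_t\tilde f_t(u)+1+\frac{d\ln m}\eta+\frac{D^2}{2\eta\beta^2}=\sum_t\tilde f_t(u)+1+\Lambda d\ln m+\frac{\sqrt m}2 .
\]
We conclude by applying \thmref{thm:sim} and \eqref{eq:share}, and multiplying by $DG$.
\end{proof}

\subsection{Lower Bounds}

Finally, we show that the deficit is the right measure of a failure pattern. The bounds below apply to any algorithm whose predictions depend on the inputs only through those available to the predicting node. The algorithm may use shared randomness, and may know in advance both the schedule and all the choices of the balancer.

\begin{theorem}\label{thm:lower}
Every algorithm is subject to the following bounds.
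\begin{enumerate}
\item Let $N=2$. For every schedule and every node $v$ that does not crash and has $m+V^v\ge3/q_v^2$, there are a loss sequence and a comparator $u$ such that
\[
\E R_v(u)\ge\frac{q_v}{21}\sqrt{m+V^v}.
\]
\item Let $N=2^n$, with uniform balancing and latency $\tau$, where $k\le\tau\le m/n$. There are a loss sequence and a comparator $u$ such that
\[
\E R(u)\ge\frac1{17}\max\bigl\{\sqrt{mn},\ n\sqrt{k\tau}\bigr\}.
\]
\end{enumerate}
\end{theorem}

For two experts and $m+V^v\ge J/q_v^2$, the bound of \thmref{thm:experts} is $O(q_v\sqrt{(m+V^v)\log m})$. So CEW is within a factor $O(\sqrt{\log m})$ of optimal for every such node and every schedule simultaneously. For $k\log m\le\tau\le m/\log_2N$, the second part shows that both terms in \eqref{eq:latency} are necessary, apart from a factor $\sqrt{\log m}$ in the second term. We do not know whether this factor can be removed.

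\begin{proof}
Both parts use the same block of consecutive inputs. Draw a uniform sign $\nu$. Given $\nu$, draw for each $s$ in the block an independent sign $x_s$ with mean $\nu\gamma_s$, where $0\le\gamma_s\le1/4$. A decision $w\in\{\pm1\}$ suffers the loss $(1-wx_s)/2$, so predicting $-\nu$ instead of $\nu$ costs $\gamma_s$ in expectation.

Suppose that, at all times in the block, node $v$ has $x_s$ with probability at most $p_s$, and that $\sum_sp_s\gamma_s^2\le1/16$. The KL divergence between the two possible laws of $x_s$ is $\gamma_s\ln\frac{1+\gamma_s}{1-\gamma_s}\le3\gamma_s^2$. The balancer is independent of the signs, so the divergence between the node's views under $\nu=1$ and $\nu=-1$ is at most $3/16$. By Pinsker's inequality, their total variation distance is below $1/3$. Each prediction of $v$ in the block therefore differs from $\nu$ with probability at least $1/3$. Its expected regret against $\nu$ over the block is at least
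\begin{equation}\label{eq:block}
\frac{q_v}3\sum_s\gamma_s .
\end{equation}

For the first part, choose $t\le m$ to maximize $K=\sum_{s<t}1/p^v_{s,t}=t-1+V^v_t$. The hypothesis implies $m\ge2$, so $K\ge\max\{m-1,V^v\}\ge(m+V^v)/3\ge1/q_v^2$. We use the block $\{1,\dots,t-1\}$, followed by zero losses. Since the sets in a schedule only grow with time, we can take $p_s=p^v_{s,t}$. Let $\gamma_s=1/(4p_s\sqrt K)$, which is at most $1/4$. Then $\sum_sp_s\gamma_s^2=1/16$ and $\sum_s\gamma_s=\sqrt K/4$. Thus \eqref{eq:block} equals $q_v\sqrt K/12\ge q_v\sqrt{m+V^v}/21$.

For the second part, let $W=\{\pm1\}^n$. We use $n$ independent blocks of length $\ell$, followed by zero losses, where the loss in block $j$ depends only on coordinate $j$ of the decision. If $p_s=p$ for all $s$ and $p\ell\ge1$, we can take $\gamma_s=1/(4\sqrt{p\ell})$. Summing \eqref{eq:block} over nodes and blocks gives a total regret of at least $n\sqrt{\ell/p}/12$. With $\ell=\tau$, a node has only its own inputs from the current block, so $p=1/k$ is valid and we get $n\sqrt{k\tau}/12$. With $\ell=\lfloor m/n\rfloor\ge m/(2n)$ and $p=1$, we get at least $\sqrt{mn}/17$.

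In both parts, the random losses and the comparator are independent of the balancer and the algorithm. Hence some fixed sequence and comparator attain the bound.
\end{proof}

The same construction explains why the dimension appears in Thms.~\ref{thm:rdmb} and~\ref{thm:convex}. Let $W$ be the centered cube of diameter $D$ in $\R^d$, and use the linear loss $-Gx_sw^{(j)}$ in block $j$, where $w^{(j)}$ is the $j$-th coordinate of $w$. A point of the cube has the same loss as a random vertex with that mean, so this is the game above with $n=d$, scaled by $DG/\sqrt d$. The regret is therefore at least $DG\sqrt{dk\tau}/12$ whenever $k\le\tau\le m/d$. The leading term can be free of the dimension, but the additive term cannot.

\end{document}
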